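# Exact limits of translation-invariant semi-metrics in robust regression on Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a Gaussian functional covariate with polynomially decaying eigenvalues. The regression function is Hölder of order at most one, and the scale is unknown and bounded. The responses are arbitrary on a set of curves of probability $\varepsilon_n$, where $\log\log n\ll\log(1/\varepsilon_n)\ll\log n$. We find, with its exact constant, the smallest worst-case error at a typical curve among equivariant smoothers whose weights decrease with a translation-invariant semi-metric. The semi-metric is nonrandom but may change with $n$. This error exceeds the minimax error, whose constant we also find, by a slowly diverging factor. When the covariance is known, both errors are attained by explicit local M-estimators.

*MSC:* 62G35, 62G08, 62C20

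*Keywords:* Functional data; Kernel weights; Minimax constants; Robust estimation; Semi-metrics

## 1. Introduction

Nonparametric regression on a functional covariate is usually carried out by giving more weight to the sample curves that resemble the curve of interest. Resemblance is measured with a semi-metric, whose choice is left to the statistician; see Ferraty and Vieu (2006) and Ferraty et al. (2010). For covariates such as Brownian motion the resulting rates are logarithmic. Lower bounds for this setting were studied by Mas (2012), Meister (2016) and Chowdhury and Chaudhuri (2020).

Robust procedures replace the local mean by a local M-estimator. Azzedine et al. (2008) treated the case of a known scale. Boente and Vahnovan (2015) obtained uniform rates for equivariant estimators with unknown scale, and stressed that the semi-metric can be tuned to improve them. Their results take the semi-metric as given and do not quantify the contamination that can be tolerated. This leaves two questions. Which semi-metric is best when there are outliers? Is the resulting estimator as good as any other?

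A local M-estimator resists outliers of small *weight*, but outliers of small *probability* may have large weight. In high dimension a few points, called hubs, can be neighbours of many others (Radovanović et al., 2010). A related phenomenon is the failure of the density theorem for Gaussian measures (Preiss, 1981; Preiss et al., 2021), which Cérou and Guyader (2006) connected with nearest neighbour rules. The preprints arXiv:2612.15441 and arXiv:2612.20851 study how the differentiation theorem depends on the spectrum and on the norm. Such results concern the shrinking balls of a fixed norm. Our questions require a bound that holds for all neighbourhood shapes at each sample size.

We answer both questions for translation-invariant semi-metrics, Gaussian covariates with eigenvalues $\lambda_k\sim c_\lambda k^{-1-\alpha}$, and regression functions that are Hölder of order $\eta\le1$. The error is measured at a typical curve, in the worst case over the regression and scale functions. Let the contaminated curves have probability $\varepsilon_n=e^{-\Lambda_n}$, with $\log\log n\ll\Lambda_n\ll\log n$.

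* The projection semi-metric on about $4\log n/\log(\log n/\Lambda_n)$ principal components is optimal, including the constant. The competitors may use any nonrandom Borel function of $X_i-x$ as a distance, any nonincreasing kernel and any data-driven local bandwidth. No convexity, symmetry or triangle inequality is assumed.
* This optimum misses the minimax rate by a factor of order $\{\log(\log n/\Lambda_n)\}^{\alpha\eta/2}$. The exact minimax constant is attained after multiplying Gaussian kernel weights by an explicit function of $X_i$.

The estimators attaining these bounds use the covariance of $X$. To our knowledge, neither the lower bound over all translation-invariant semi-metrics nor the two constants were known for this problem.

Section 2 describes the model and Section 3 the estimators. The results are stated and discussed in Section 4, and proved in Appendix A.

## 2. Basic definitions and notation

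Let $X$ be a centered Gaussian element of a separable Hilbert space $(\mathcal H,\|\cdot\|)$, with law $\mu$. Its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenvectors $e_k$. The scores of $x\in\mathcal H$ are $x_k=\lambda_k^{-1/2}\langle x,e_k\rangle$. Thus $\|x\|^2=\sum_k\lambda_kx_k^2$, and the scores are independent standard normal variables under $\mu$. We write $|\cdot|$ for the Euclidean norm.

Given a Borel set $\mathcal O\subset\mathcal H$, we observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of a pair $(Y,X)$ such that

$$Y=g(X)+\sigma(X)u\qquad\text{when }X\notin\mathcal O. \tag{1}$$

On $\mathcal O$, the conditional law of $Y$ given $X$ is arbitrary. The error $u$ is independent of $X$ and has a fixed law, with no moment conditions. The scale $\sigma$ is any Borel function with $0<\sigma\le1$. For a fixed $\eta\in(0,1]$, the regression function satisfies $|g(x)-g(y)|\le\|x-y\|^\eta$. We denote by $\mathcal P(\mathcal O)$ the set of all such choices of $g$, $\sigma$ and the contaminating law.

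The risk of an estimator $\widehat g$ at tolerance $\rho$ is

$$\mathcal R_n(\widehat g,\rho)=\sup_{\mu(\mathcal O)\le\varepsilon_n}\int\sup_{\mathcal P(\mathcal O)}\mathbb P\big(|\widehat g(x)-g(x)|>\rho\big)\,d\mu(x), \tag{2}$$

with an outer integral if necessary. This is the usual pointwise worst-case risk, evaluated at a new curve drawn from $\mu$. The set $\mathcal O$ is chosen before $x$, so the outliers cannot be aimed at the point of estimation.

## 3. The robust equivariant estimators and their weights

Given nonnegative weights $w_i(x)$ adding up to one, let $\widehat F_x=\sum_iw_i(x)\delta_{Y_i}$. We consider estimators $\widehat g(x)=T(\widehat F_x)$, where $T$ is a location functional. The *local median* is the median of $\widehat F_x$. The *local M-estimator* of Boente and Vahnovan (2015) is the solution $a$ of

$$\sum_{i=1}^nw_i(x)\,\psi\Big(\frac{Y_i-a}{\widehat s(x)}\Big)=0,$$

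where $\widehat s(x)$ is the normalized median absolute deviation of $\widehat F_x$. If $\widehat s(x)=0$, the median is used instead.

We call $T$ *regular* if it is scale equivariant and $T(F_j)\to1$ whenever distributions $F_j$ on $[-1,2]$ converge weakly to $\delta_1$. The mean and the median are regular. So is the M-functional when $\psi$ is odd, bounded and strictly increasing. Indeed, the scale of $F_j$ tends to zero, so for each $a\ne1$ the estimating function eventually has the sign of $1-a$.

Let $D:\mathcal H\to[0,\infty]$ be Borel. A probability vector $(v_i)$ is *$D$-monotone at $x$* if $v_i\ge v_j$ whenever $D(X_i-x)\le D(X_j-x)$.

**Definition 3.1.** A *translation-invariant smoother* is a sequence of estimators $T(\widehat F_x)$, with $T$ fixed and regular, for which there are a constant $C_w$ and nonrandom Borel functions $D_n$ such that $w_i(x)\le C_wv_i(x)$ for some probability vector $(v_i(x))$ that is $D_n$-monotone at $x$. The weights may otherwise depend on $x$ and on the whole sample in any way.

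**Remark 3.1.** The definition allows every Borel translation-invariant semi-metric, including those based on projections, derivatives, $L^p$ norms or trimmed distances. It covers nonincreasing kernels, kernels lying between two positive constants on $[0,1]$, nearest neighbour weights and cross-validated bandwidths.

Two families of weights will be shown to be optimal. The first uses the projection semi-metric $d_m(x,y)^2=\sum_{k\le m}\langle x-y,e_k\rangle^2$:

$$w_i(x)\propto\exp\{-d_m(x,X_i)^2/(2h^2)\}. \tag{3}$$

For the second, given $\beta>0$, let $\varrho_k\in(0,1)$ solve $\varrho_k/(1-\varrho_k^2)=\beta\lambda_k$. Put

$$I(\beta)=-\frac12\sum_k\log(1-\varrho_k^2),\qquad q_\beta(y)=\sum_k\frac{\varrho_k}{2(1+\varrho_k)}(y_k^2-1),$$

and take

$$w_i(x)\propto\exp\{-\beta\|X_i-x\|^2/2+q_\beta(X_i)\}. \tag{4}$$

The factor $e^{q_\beta(X_i)}$ breaks translation invariance.

## 4. Main results

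We use the following assumptions.

**A1.** $\lambda_k\sim c_\lambda k^{-1-\alpha}$ for some $c_\lambda,\alpha>0$.

**A2.** $\Lambda_n=\log(1/\varepsilon_n)$ satisfies $\Lambda_n/\log\log n\to\infty$ and $\Lambda_n/\log n\to0$.

**A3.** $u$ has a symmetric density that is bounded away from zero near the origin.

**A4.** $\psi$ is odd, bounded, strictly increasing and continuously differentiable, with $\psi'(0)>0$.

Define

$$\theta_n=\Big(\frac{\Lambda_n}{\log n}\Big)^{1/2},\qquad m_n=\frac{4\log n}{\log(\log n/\Lambda_n)},\qquad r_n^2=\frac{2c_\lambda}{\alpha}\,m_n^{-\alpha},$$

$$b_\alpha=\int_0^1\Big(\frac{v}{1-v^2}\Big)^{\alpha/(1+\alpha)}dv,\qquad (r_n^*)^2=\frac{2c_\lambda}{\alpha}\,b_\alpha^{1+\alpha}(\log n)^{-\alpha}.$$

Under A2, $r_n/r_n^*\to\infty$.

### 4.1. A bound on the weights

The first result does not involve the responses. Whatever distance is used, nearly all the weight falls on curves that are either far from $x$ or in one small set that does not depend on $x$.

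**Theorem 4.1.** *Assume A1 and A2, and let $\delta\in(0,1)$. There is $n_0$ with the following property. For every $n\ge n_0$ and every Borel $D:\mathcal H\to[0,\infty]$, there are a Borel set $\mathcal O$ and a measurable function $\Delta=\Delta(x,X_1,\dots,X_n)$ such that*

$$\mu(\mathcal O)\le\varepsilon_n^2,\qquad\int\mathbb E\Delta\,d\mu(x)\le\varepsilon_n^2,$$

*and every probability vector $(v_i)$ that is $D$-monotone at $x$ satisfies*

$$\sum_{i=1}^nv_i\,\mathbb I\{X_i\notin\mathcal O,\ \|X_i-x\|<(1-\delta)r_n\}\le\Delta .$$

**Remark 4.1.** Suppose that, at most curves $x$, a translation-invariant local median or M-estimator puts weight tending to one within distance $(1-\delta)r_n$ of $x$. Then it puts weight tending to one on $\mathcal O$. Giving the responses on $\mathcal O$ any common value therefore moves the estimate to that value at most curves.

### 4.2. Exact convergence rates

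The next theorem identifies the best translation-invariant semi-metric.

**Theorem 4.2.** *Assume A1 to A4, and let $\delta\in(0,1)$.*

*(a) Every translation-invariant smoother satisfies $\mathcal R_n(\widehat g,(1-\delta)r_n^\eta)\to1$.*

*(b) For sufficiently small $\delta'>0$, the local median and the local M-estimator with weights (3), $m=\lfloor(1-\delta')m_n\rfloor$ and $h^2=\theta_n\lambda_m$ satisfy $\mathcal R_n(\widehat g,(1+\delta)r_n^\eta)\to0$.*

*(c) For a translation-invariant local median whose weights do not depend on the responses, $\liminf_n\mathcal R_n(\widehat g,(1-\delta)r_n^\eta)\ge3/32$ even if the model is restricted to $\sigma\equiv1$.*

The proof of (a) uses a small scale, which the model allows. Part (c) shows that the obstruction is also present at a fixed noise level. Without translation invariance the answer is different.

**Theorem 4.3.** *Assume A1 to A4, and let $\delta\in(0,1)$.*

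*(a) Every sequence of estimators satisfies $\liminf_n\mathcal R_n(\widehat g,(1-\delta)(r_n^*)^\eta)\ge1/2$.*

*(b) For sufficiently small $\delta'>0$, the local median and the local M-estimator with weights (4) and $I(\beta)=(1-\delta')\log n$ satisfy $\mathcal R_n(\widehat g,(1+\delta)(r_n^*)^\eta)\to0$.*

**Corollary 4.4.** *Assume A1 and A3, and let $\varepsilon_n\in(0,1)$ be any sequence. Some translation-invariant smoother satisfies $\mathcal R_n(\widehat g,C(\log n)^{-\alpha\eta/2})\to0$ for some $C$ if and only if $\varepsilon_n=O(n^{-c})$ for some $c>0$.*

### 4.3. Comments on the assumptions

(i) For Brownian motion in $L^2(0,1)$, A1 holds with $\alpha=1$ and $c_\lambda=\pi^{-2}$. If $\varepsilon_n=\exp\{-(\log n)^\kappa\}$ with $0<\kappa<1$, then

$$r_n^2=\frac{(1-\kappa)\log\log n}{2\pi^2\log n},\qquad (r_n^*)^2=\frac{2b_1^2}{\pi^2\log n},\qquad b_1\approx1.198 .$$

The ratio diverges very slowly, and we make no claim about moderate sample sizes. Fractional Brownian motion with Hurst index $\alpha/2$ also satisfies A1 (Bronski, 2003).

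(ii) The risk increases with $\varepsilon_n$. Taking $\Lambda_n=(\log\log n)^2$ shows that Theorem 4.2(a) holds with $m_n=4\log n/\log\log n$ for any fixed contamination level.

(iii) By a union bound in Theorem 4.1, Theorem 4.2(a) remains true if $D_n$ is selected, using $x$ and the data, from at most $1/\varepsilon_n$ nonrandom candidates. Unrestricted data-driven semi-metrics are not covered. We also do not treat an estimated covariance or convergence uniformly in $x$.

(iv) Robust regression often downweights large covariates. The weights (4) do the opposite, and their effect is that a weighted neighbour of a $\mu$-distributed curve again has law $\mu$, at the population level. This is a doubly stochastic normalization of the Gaussian kernel, as used by Landa et al. (2021) for another purpose. The same constraint on the output law appears in rate–distortion theory (Blau and Michaeli, 2019).

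## Appendix A

Throughout, $\ell=\log n$, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We use three standard facts.

**(F1)** Suppose a law on $\mathbb R^d$ has density proportional to $e^{-|x|^2/2-\Psi(x)}$ with $\Psi$ convex. Then $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. If $F$ is 1-Lipschitz, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/2}$ for $t\ge0$ (Ledoux, 2001).

**(F2)** Let $Z$ be a bounded random vector, $W$ an independent standard normal vector and $Z_t=Z+\sqrt t\,W$. The differential entropy satisfies $\frac d{dt}\operatorname{Ent}(Z_t)=\mathbb E|\mathbb E(W\mid Z_t)|^2/(2t)$. This is de Bruijn's identity (Stam, 1959).

**(F3)** Let $Q$ be a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials. For every $p\ge1$, $\mathbb P(|Q-\mathbb EQ|>t)\le C_p(\operatorname{Var}Q/t^2)^p$. This follows from hypercontractivity (Janson, 1997).

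For a Borel set $C\subset\mathcal H$, put

$$U_C(x)=-\log\mu(x+C),\qquad R_C=\sqrt{2U_C},\qquad\bar R_C=\int R_C\,d\mu .$$

Call $C$ a *window* if $(\mu\otimes\mu)\{y-x\in C\}>0$. Otherwise $\mu(x+C)=0$ almost everywhere and $\bar R_C=\infty$. For a window, the joint law of a curve and one of its neighbours is

$$\pi_C(dx,dy)=\mathbb I_C(y-x)\,e^{U_C(x)}\,\mu(dx)\mu(dy).$$

A window is *cylindrical* if it depends only on the first $d$ scores. We then identify it with a subset of $\mathbb R^d$.

For balls of a norm, concentration of $U_C$ was studied by Dereich and Lifshits (2005). We need a version for arbitrary windows.

**Lemma A.1.** *For every window $C$, $\bar R_C<\infty$ and $\mu\{|R_C-\bar R_C|>t\}\le2e^{-t^2/2}$. There are cylindrical windows $C_j$ with $\mathbb I_{C_j}(y-x)\to\mathbb I_C(y-x)$ and $U_{C_j}(x)\to U_C(x)$ almost everywhere.*

**Proof.** If $C$ is cylindrical, then

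$$U_C(x)=\frac{|x|^2}2-\Psi(x),\qquad\Psi(x)=\log\int_Ce^{-\langle x,z\rangle}\gamma(dz), \tag{A.1}$$

and $\Psi$ is smooth and convex. Hence $\nabla^2U_C\le I$, and

$$0\le U_C(x-\nabla U_C(x))\le U_C(x)-|\nabla U_C(x)|^2/2 .$$

So $R_C$ is 1-Lipschitz and (F1) applies.

In general, approximate $C$ by cylinder sets $C_j$ under the law of $y-x$. Then $\mu(x+C_j)\to\mu(x+C)$ in $L^1(\mu)$, and both almost everywhere convergences hold along a subsequence. Since $R_C$ is finite with positive probability, concentration forces the means $\bar R_{C_j}$ to be bounded. The $R_{C_j}$ are therefore uniformly integrable, and $\bar R_{C_j}\to\bar R_C<\infty$. Fatou's lemma gives the tail bound. □

The law of $y$ given $x$ under $\pi_C$ can be very irregular. We condition instead on the difference $z=y-x$. If $C$ is cylindrical, (A.1) shows that the law $P_z$ of $x$ given $z$ has density

$$p_z(x)\propto e^{-|x|^2/2-|x+z|^2/2+U_C(x)}\propto e^{-|x|^2/2-\Psi(x)-\langle x,z\rangle}.$$

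This formula defines $P_z$ for all $z\in\mathbb R^d$, and $P_z$ satisfies (F1) whatever the shape of $C$. Let $a(z)$ and $V(z)$ be its mean and covariance, and set $f(z)=-a(z)-z/2$.

**Lemma A.2.** *Let $C$ be a cylindrical window.*

*(a) The map $f$ is the gradient of a smooth function, $\nabla f=V-I/2$, $0\le V\le I$, and $\|V(z)-V(z')\|_{\rm HS}\le2|z-z'|$.*

*(b) If $s>0$ and $|f(z)|^2>4s$, then $P_z\{x:U_C(-x-z)>U_C(x)-s\}\le2e^{-s}$.*

**Proof.** (a) The function $z\mapsto\log\int e^{-|x|^2/2-\Psi(x)-\langle x,z\rangle}dx$ has gradient $-a$ and Hessian $V$. By (F1), $V\le I$.

The Lipschitz bound is a third-moment estimate of the kind used in stochastic localization (Eldan, 2013). Put $\bar x=x-a(z)$. For a symmetric matrix $H$ and a vector $v$, (F1) gives

$$|\operatorname{tr}(H\,\partial_vV)|=|\operatorname{Cov}(\langle v,\bar x\rangle,\langle H\bar x,\bar x\rangle)|\le|v|\,(4\mathbb E|H\bar x|^2)^{1/2}\le2|v|\,\|H\|_{\rm HS}.$$

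(b) The reflection $x^*=-x-z$ preserves Lebesgue measure and the quantity $|x|^2+|x+z|^2$. Thus $p_z(x^*)/p_z(x)=e^{U_C(x^*)-U_C(x)}$.

Let $E=\{x:\langle x+z/2,f(z)\rangle\ge0\}$. The linear function defining $E$ has mean $-|f(z)|^2$, so (F1) gives $P_z(E)\le e^{-2s}$. The reflection maps $E^c$ into $E$, and $p_z(x)\le e^sp_z(x^*)$ on the event in the statement. That event therefore has probability at most $(1+e^s)P_z(E)\le2e^{-s}$. □

The next lemma shows that $f$ is rarely small at points where it varies in many directions.

**Lemma A.3.** *Let $f:\mathbb R^N\to\mathbb R^N$ be the gradient of a smooth function, with $\|\nabla f(z)-\nabla f(z')\|_{\rm HS}\le2|z-z'|$. For $\tau,\vartheta\in(0,1)$ and $1\le k\le N$, let*

$$G=\{z:\ |f(z)|^2\le\vartheta N,\ \nabla f(z)\text{ has at least }k\text{ eigenvalues greater than }\tau\}.$$

*The $N(0,2I)$ probability of $G$ is at most $e^{C_\tau N}\vartheta^{(k-\tau N)/2}$, where $C_\tau$ depends only on $\tau$.*

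**Proof.** Put $\omega^2=\tau^3/36$. We may assume $k>\tau N$ and $\vartheta<\omega^4$, since otherwise the bound is trivial for large $C_\tau$.

Tile $\mathbb R^N$ by cubes of side $\omega$. The maxima of the $N(0,2I)$ density over the cubes add up to at most $(1+1/\omega)^N$. It is therefore enough to prove the stated bound for the volume of the intersection $G_0$ of $G$ with one cube. Assume this volume is positive.

Fix $z_0\in G_0$ and let $H=\nabla f(z_0)$. Let $\Pi$ be the projection on $k$ orthonormal eigenvectors of $H$ with eigenvalues greater than $\tau$. For $z\in G_0$ and $\vartheta/\omega^2\le t\le\omega^2$, define

$$\chi(w)=t^{-1/2}\{f(z+\sqrt t\,w)-f(z)\}-Hw .$$

We have $\|\nabla\chi(w)\|_{\rm HS}\le2(\omega\sqrt N+\sqrt t\,|w|)$. For a standard normal vector $W$, (F1) then gives

$$\mathbb E|\chi(W)-\mathbb E\chi(W)|^2\le8(\omega^2+t)N .$$

Since $f$ is a gradient, its componentwise Laplacian is $\nabla\operatorname{tr}\nabla f$, which has norm at most $2\sqrt N$. The heat equation yields $|\mathbb E\chi(W)|\le\sqrt{tN}$. Hence $\mathbb E|\chi(W)|^2\le17\omega^2N$.

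Now let $Z$ be uniform on $G_0$ and independent of $W$, and put $Z_t=Z+\sqrt t\,W$. Since $|f(Z)|^2/t\le\omega^2N$,

$$\mathbb E|t^{-1/2}f(Z_t)-HW|^2\le36\omega^2N=\tau^3N .$$

Apply $\Pi$ and invert $H$ on the range of $\Pi$. This gives a function of $Z_t$ that predicts $\Pi W$ with mean squared error at most $\tau N$. Therefore $\mathbb E|\mathbb E(W\mid Z_t)|^2\ge k-\tau N$. By (F2),

$$\log\operatorname{vol}(G_0)=\operatorname{Ent}(Z)\le\operatorname{Ent}(Z_{\vartheta/\omega^2})\le\operatorname{Ent}(Z_{\omega^2})-\frac{k-\tau N}2\log\frac{\omega^4}{\vartheta}.$$

Finally, $\operatorname{Ent}(Z_{\omega^2})\le(N/2)\log(2\pi e)$, because each coordinate has variance at most one. □

From now on, $s=30\theta_n\ell$. Under A2, and since $m_n=2\ell/\log(1/\theta_n)$,

$$\Lambda_n=o(s),\qquad s=o(m_n),\qquad m_n=o(\ell),\qquad\frac{m_n}2\log\frac{m_n}s\sim\ell. \tag{A.2}$$

**Proposition A.4.** *Assume A1 and A2, and let $\delta\in(0,1)$. For all large $n$, every window $C$ satisfies*

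$$\pi_C\big\{U_C(x)<\ell+s,\ \ U_C(-y)>U_C(x)-s,\ \ \|y-x\|<(1-\delta)r_n\big\}\le3e^{-s}.$$

**Proof.** The inequalities in the event are strict. By Lemma A.1, the symmetry of $\mu$ and Fatou's lemma, we may assume that $C$ is cylindrical, with $d$ as large as we wish.

For constants $B>2$ and $\tau\in(0,1/4)$, put

$$N=\lceil Bm_n\rceil,\qquad k=\lceil m_n+2\tau N\rceil,\qquad A=\lambda_k^{-1}\sum_{k<j\le N}\lambda_j .$$

By A1, $2\lambda_kA/r_n^2\to(1+2\tau B)^{-\alpha}-B^{-\alpha}$. Choose $B$ large and then $\tau$ small, so that this limit exceeds $1-\delta$ and $\tau B<\delta(1-\delta)/(4\alpha)$. Then $\liminf A/m_n\ge(1-\delta)/\alpha$. For some $c_0>0$ and all large $n$,

$$(1-\delta)r_n^2\le2\lambda_kA,\qquad\delta A/2-\tau N\ge c_0m_n. \tag{A.3}$$

Take $d\ge N$, and let $V_N(z)$ be the upper left $N\times N$ block of $V(z)$. We split the event according to $z=y-x$.

*Case 1: $|f(z)|^2>4s$.* Since $-y=-x-z$, Lemma A.2(b) bounds this part by $2e^{-s}$.

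*Case 2: $|f(z)|^2\le4s$, and $V_N(z)$ has at least $k$ eigenvalues greater than $1/2+\tau$.* Under $\gamma\otimes\gamma$, $z$ has law $N(0,2I)$. Fix its last $d-N$ coordinates and apply Lemma A.3 to the first $N$ components of $f$, with $\vartheta=4s/N$. Since $k-\tau N\ge(1+\tau)m_n$, (A.2) bounds the $\gamma\otimes\gamma$ probability of this case by $e^{-(1+\tau-o(1))\ell}$.

On $\{U_C(x)<\ell+s\}$ the density of $\pi_C$ is at most $e^{\ell+s}$. This part is therefore at most $e^{-\tau\ell/2}$.

*Case 3: $|f(z)|^2\le4s$, and $V_N(z)$ has fewer than $k$ such eigenvalues.* Let $\mathcal Z$ be the set of these $z$ that also satisfy $\sum_{j\le d}\lambda_jz_j^2<(1-\delta)^2r_n^2$. We bound $\pi_C\{z\in\mathcal Z\}$.

Let $S$ be diagonal, with $S_{jj}^2=\min(1,\lambda_j/\lambda_k)$ for $j\le N$ and $S_{jj}=0$ otherwise. Then $\operatorname{tr}S^2=k+A\le N$.

Fix $z\in\mathcal Z$. By (A.3), $|Sz|^2\le2(1-\delta)A$. Since $a=-z/2-f$,

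$$|Sa(z)|^2\le(|Sz|/2+2\sqrt s)^2\le(1-\delta)A/2+o(m_n).$$

Moreover, $V_N(z)\le(1/2+\tau)I+\Pi/2$ for a projection $\Pi$ of rank less than $k$. Thus $\operatorname{tr}(S^2V(z))\le k+A/2+\tau N$. Adding the two bounds and using (A.3) gives

$$\int|Sx|^2\,dP_z(x)\le\operatorname{tr}S^2-c_0m_n+o(m_n).$$

As $\operatorname{tr}S^2=O(m_n)$, there is $c_1>0$ such that the mean of $|Sx|$ under $P_z$ is at most $\sqrt{\operatorname{tr}S^2}-2c_1\sqrt{m_n}$. By (F1), its mean under $\gamma$ is at least $\sqrt{\operatorname{tr}S^2}-1$.

Let $E=\{|Sx|\le\sqrt{\operatorname{tr}S^2}-c_1\sqrt{m_n}\}$. The $x$-marginal of $\pi_C$ is $\gamma$, so (F1) gives, for some $c_2>0$,

$$\pi_C\{z\in\mathcal Z\}\le\gamma(E)+\sup_{z\in\mathcal Z}P_z(E^c)\le2e^{-c_2m_n}.$$

All the bounds are uniform in $C$ and $d$. By (A.2), Cases 2 and 3 contribute $o(e^{-s})$. □

**Proof of Theorem 4.1.** Call $y$ *useful* for $x$ if $y\notin\mathcal O$ and $\|y-x\|<(1-\delta)r_n$, where $\mathcal O$ is constructed below. Let $C_h=\{D\le h\}$ for $h\in[0,\infty]$. A $D$-monotone vector is a convex combination of uniform vectors on nonempty sets $\{i:X_i\in x+C_h\}$. It suffices to bound the proportion of useful observations in $x+C_h$, simultaneously for all $h$.

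Put $t=3\sqrt{\Lambda_n}$ and $J=\lceil\sqrt{2\ell}+2t\rceil$. For $0\le j<J$, consider the interval $H_j=\{h:j\le\bar R_{C_h}<j+1\}$, discarding it if empty. Let $C_j^+$ and $C_j^-$ be the union and the intersection of the $C_h$ with $h\in H_j$. These are monotone limits, so $\bar R_{C_j^\pm}\in[j,j+1]$. In the same way, the union $C^\circ$ of all $C_h$ with $\bar R_{C_h}\ge J$ satisfies $\bar R_{C^\circ}\ge J$.

Let $\mathcal G$ be the set of $x$ such that $|R_C(x)-\bar R_C|\le t$ for each of the sets $C=C_j^\pm$ and $C=C^\circ$. If $C^\circ$ is not a window, replace its condition by $\mu(x+C^\circ)=0$. Define

$$\mathcal O=\{y:-y\notin\mathcal G\}.$$

By Lemma A.1, $\mu(\mathcal O)=\mu(\mathcal G^c)\le(4J+2)\varepsilon_n^{9/2}$.

Let $x\in\mathcal G$. Then $U_{C^\circ}(x)\ge(J-t)^2/2\ge\ell+t^2/2$. Hence $x+C^\circ$ contains a sample curve with probability at most $\varepsilon_n^{9/2}$.

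If also $y\notin\mathcal O$, the numbers $R_{C_j^+}(x)$, $R_{C_j^-}(x)$ and $R_{C_j^+}(-y)$ lie in $[j-t,j+1+t]$. For large $n$, the corresponding values of $U$ differ by at most $(2t+1)(J+t)\le s/3$, and each is at most $(J+t)^2/2<\ell+s$.

Let $E_j(x)$ be the set of useful curves in $x+C_j^+$. Proposition A.4 gives

$$\int_{\mathcal G}\frac{\mu(E_j(x))}{\mu(x+C_j^-)}\,d\mu(x)\le e^{s/3}\int_{\mathcal G}\frac{\mu(E_j(x))}{\mu(x+C_j^+)}\,d\mu(x)\le3e^{-2s/3}.$$

For every $h\in H_j$, the proportion of useful observations in $x+C_h$ is at most

$$\Delta_j=\frac{\#\{i:X_i\in E_j(x)\}}{\#\{i:X_i\in E_j(x)\cup(x+C_j^-)\}},\qquad 0/0=0 .$$

Indeed, this ratio counts at least as many useful observations and no more of the others. Conditioning on its denominator shows that $\mathbb E\Delta_j\le\mu(E_j(x))/\mu(x+C_j^-)$.

Set $\Delta=1$ if $x\notin\mathcal G$ or if $x+C^\circ$ contains a sample curve, and $\Delta=\sum_j\Delta_j$ otherwise. Then

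$$\int\mathbb E\Delta\,d\mu\le(4J+3)\varepsilon_n^{9/2}+3Je^{-2s/3}.$$

By A2 and (A.2), this bound and the bound on $\mu(\mathcal O)$ are at most $\varepsilon_n^2$ for large $n$, independently of $D$. □

All the upper bounds follow from the next lemma. In statements of convergence in probability, $x$ is drawn from $\mu$ independently of the sample.

**Lemma A.5.** *Assume A3, and A4 in the case of the M-estimator. Let $M_n(x,y)>0$ satisfy $\int M_n(x,y)\,d\mu(y)=1$. Put $\pi_n=M_n\cdot(\mu\otimes\mu)$, with second marginal $\nu_n$. Let $\rho_n=\bar r_n^{\,\eta}\to0$ be bounded below by a power of $1/\ell$. Suppose that, for some $c>0$,*

$$\pi_n\{M_n>n^{1-c}\}+\pi_n\{\|y-x\|>\bar r_n\}+\sup_{\mu(\mathcal O)\le\varepsilon_n}\nu_n(\mathcal O)=o(\rho_n). \tag{A.4}$$

*Then the local median and the local M-estimator with $w_i(x)\propto M_n(x,X_i)$ satisfy $\mathcal R_n(\widehat g,(1+\delta)\rho_n)\to0$ for every $\delta>0$.*

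**Proof.** Write $M^{(i)}=M_n(x,X_i)$. Call $i$ bad if $M^{(i)}>n^{1-c}$, if $\|X_i-x\|>\bar r_n$, or if $X_i\in\mathcal O$.

Given $x$, the average of $M^{(i)}\mathbb I\{M^{(i)}\le n^{1-c}\}$ has variance at most $n^{-c}$, and its mean tends to one in probability. The average of $M^{(i)}\mathbb I\{i\text{ bad}\}$ has expectation $o(\rho_n)$. Hence there is $\omega_n=o(\rho_n)$ such that, with probability tending to one uniformly in $\mathcal O$,

$$\sum_{i\text{ bad}}w_i\le\omega_n,\qquad|w|\le\omega_n .$$

For the second bound, note that the remaining weights are at most $2n^{-c}$. This event involves only $x$ and the covariates, on which we now condition.

Put $\epsilon_i=\sigma(X_i)u_i$ for all $i$, and

$$\Gamma_n=\sup_v\Big|\sum_iw_i\{\mathbb I(\epsilon_i\le v)-\mathbb P(\epsilon_i\le v)\}\Big| .$$

Symmetrization and Doob's inequality give $\mathbb E\Gamma_n\le4|w|\le4\omega_n$. Thus, with probability tending to one, more than half of the mass of $\widehat F_x$ lies within a fixed distance of $g(x)$. In that case $\widehat s(x)\le B$ for a constant $B\ge1$.

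Normalize $\sup\psi=1$, and let $\xi$ be independent of $u$ with distribution function $(1+\psi)/2$. For $0<\sigma\le1$, $0<\varsigma\le B$ and small $b>0$,

$$\mathbb E\psi\{(\sigma u-b)/\varsigma\}=-\mathbb P(|\sigma u-\varsigma\xi|<b)\le-c'b,$$

with $c'>0$ fixed. To see the inequality, recall that $u$ and $\xi$ both have densities bounded below near zero. If $\varsigma\le\sigma$, condition on $\xi$ being near zero; otherwise condition on $u$ being near zero. The inequality also holds for $\psi=\operatorname{sgn}$, with $\xi=0$.

Let $a=g(x)+(1+\delta)\rho_n$. If $i$ is not bad, then $Y_i-a\le\epsilon_i-\delta\rho_n$. Since $\psi$ has total variation two,

$$\sup_{0<\varsigma\le B}\sum_iw_i\psi\Big(\frac{Y_i-a}{\varsigma}\Big)\le-c'\delta\rho_n+2\Gamma_n+2\omega_n .$$

The right side is negative with probability tending to one, uniformly over $\mathcal P(\mathcal O)$. Both estimators are then at most $a$. The bound from below is symmetric. □

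**Proof of Theorem 4.2.** (a) Take $\mathcal O$ and $\Delta$ from Theorem 4.1, with $\delta/2$ in place of $\delta$. Put $\rho=\{(1-\delta/2)r_n\}^\eta$. Given $x$, choose

$$g(y)=\min(\|y-x\|^\eta,\rho),$$

which is admissible and vanishes at $x$. Let $\sigma$ be a constant $\sigma_n$ so small that $\sigma_n\max_i|u_i|/\rho\to0$ in probability. Set $Y=\rho+\sigma u$ on $\mathcal O$.

Then $Y_i=\rho+\sigma u_i$, except for indices of total weight at most $C_w\Delta$. The weighted law of the $Y_i/\rho$ therefore converges to $\delta_1$ in probability, and it is carried by $[-1,2]$ with probability tending to one. Regularity of $T$ gives $\widehat g(x)/\rho\to1$ in probability. Since $(1-\delta/2)\rho\ge(1-\delta)r_n^\eta$, the claim follows.

(b) Let $m\ge1$, $0<\theta\le1$ and $h^2=\theta\lambda_m$. Let $M$ be the kernel in (3), normalized as in Lemma A.5. For $k\le m$, put $t_k=h^2/(h^2+\lambda_k)$, so that

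$$\theta\lambda_m/(2\lambda_k)\le t_k\le\theta\lambda_m/\lambda_k .$$

Under $M\cdot(\mu\otimes\mu)$ we have $y_k=(1-t_k)x_k+\sqrt{t_k}\,W_k$ for $k\le m$, and $y_k=W_k$ for $k>m$. Here the $W_k$ are standard normal and independent of each other and of $x$. Also,

$$\log M=\frac12\sum_{k\le m}\{\log(1/t_k)+y_k^2-W_k^2\}.$$

By A1, $\sum_{k\le m}\log(\lambda_k/\lambda_m)=O(m)$. Consequently,

$$\mathbb E\log M\le\frac m2\log\frac1\theta+O(m),\qquad\operatorname{Var}\log M=O(m), \tag{A.5}$$

$$\mathbb E\|y-x\|^2\le2\theta m\lambda_m+2\sum_{k>m}\lambda_k,\qquad\operatorname{Var}\|y-x\|^2=O(m\lambda_m^2). \tag{A.6}$$

Under the second marginal $\nu$, the score $y_k$, $k\le m$, has variance $1-v_k$, where $v_k=t_k(1-t_k)\le\min(\theta,1/4)$. Thus $\int(d\nu/d\mu)^2d\mu=\prod_{k\le m}(1-v_k^2)^{-1/2}\le e^{m\theta^2}$, and the Cauchy–Schwarz inequality gives

$$\nu(\mathcal O)\le(\varepsilon_ne^{m\theta^2})^{1/2}. \tag{A.7}$$

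Now take $\theta=\theta_n$ and $m=\lfloor(1-\delta')m_n\rfloor$. The means in (A.5) and (A.6) are at most $(1-\delta'+o(1))\ell$ and $\{(1-\delta')^{-\alpha}+o(1)\}r_n^2$. Moreover, $m\theta^2=o(\Lambda_n)$, $r_n^2\asymp m\lambda_m$, and $m\ge\sqrt\ell$ for large $n$.

Put $c=\delta'/2$ and $\bar r_n=(1-\delta')^{-\alpha}r_n$. By (F3) and A2, each term on the left of (A.4) is smaller than every power of $1/\ell$. Lemma A.5 gives the result for small $\delta'$.

(c) Use the construction in (a) with $\sigma=1$. Then

$$\widehat F_x\big((-\infty,(1-\delta/2)\rho]\big)\le\sum_iw_i\mathbb I\{u_i\le-\delta\rho/2\}+C_w\Delta,$$

and $\Delta=o_P(\rho^2)$ by A2. Condition on $x$ and the covariates.

If $|w|<\rho^2$, the sum has mean at most $1/2-c\rho$ for some $c>0$, and standard deviation at most $\rho^2$. If $|w|\ge\rho^2$, the Paley–Zygmund inequality and symmetry give $\sum_iw_i\operatorname{sgn}(u_i)\ge|w|/2$ with probability at least $3/32$. On that event the sum is at most $1/2-\rho^2/4$.

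In both cases the right side is below $1/2$ with probability at least $3/32-o(1)$. The median then exceeds $(1-\delta/2)\rho$. □

**Proof of Theorem 4.3.** Let $M(x,\cdot)$ be the density with respect to $\mu$ of the law with independent scores $y_k\sim N(\varrho_kx_k,1-\varrho_k^2)$. This is a product of Mehler kernels, which converges because $\varrho_k\le\beta\lambda_k$. Both marginals of $M\cdot(\mu\otimes\mu)$ equal $\mu$. The mean of $\|y-x\|^2$ under this law is $r(\beta)^2=2\sum_k\lambda_k(1-\varrho_k)$.

Put $a_k=\varrho_k/\{2(1+\varrho_k)\}$, so that $\beta r(\beta)^2=4\sum_ka_k$. Expanding the Gaussian densities gives

$$\log M(x,y)=I(\beta)+\frac\beta2\{r(\beta)^2-\|y-x\|^2\}+q_\beta(x)+q_\beta(y). \tag{A.8}$$

In particular, the weights (4) are proportional to $M(x,X_i)$.

We next find the behaviour as $\beta\to\infty$. Let $K=(c_\lambda\beta)^{1/(1+\alpha)}$, and let $\varrho(t)$ solve $\varrho/(1-\varrho^2)=t^{-1-\alpha}$. We have $-\log(1-\varrho_k^2)\le\log(1+\beta\lambda_k)$ and $\beta\lambda_k(1-\varrho_k)\le\min(1,\beta\lambda_k)$. Dominated convergence therefore gives

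$$\frac{I(\beta)}K\to-\frac12\int_0^\infty\log(1-\varrho(t)^2)\,dt=b_\alpha,$$

$$K^\alpha r(\beta)^2\to2c_\lambda\int_0^\infty\frac{1-\varrho(t)}{t^{1+\alpha}}\,dt=\frac{2c_\lambda b_\alpha}\alpha .$$

Both integrals are evaluated by Fubini's theorem, since $\varrho(t)>v$ exactly when $t<\{(1-v^2)/v\}^{1/(1+\alpha)}$. Hence, if $I(\beta)=p\ell$ for a fixed $p>0$,

$$r(\beta)^2\sim p^{-\alpha}(r_n^*)^2,\qquad\beta r(\beta)^2\asymp\ell,\qquad\sum_ka_k^2=O(\ell). \tag{A.9}$$

(a) Take $p=1$, write $r=r(\beta)$, and let $\mathcal O=\{q_\beta<-\delta\beta r^2/8\}$. Lemma 1 of Laurent and Massart (2000) gives $\mu\{q_\beta<-t\}\le\exp\{-t^2/(4\sum_ka_k^2)\}$. By (A.9) and A2, $\mu(\mathcal O)\le n^{-c}\le\varepsilon_n$ for some $c>0$ and all large $n$.

If $x,y\notin\mathcal O$ and $\|y-x\|^2\le(1-\delta)r^2$, then (A.8) gives $M(x,y)\ge ne^{\delta\beta r^2/4}$. Since $M(x,\cdot)$ integrates to one, for $x\notin\mathcal O$ the sample contains such a $y$ with probability at most $e^{-\delta\beta r^2/4}\to0$.

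Put $\rho=\{(1-\delta)r^2\}^{\eta/2}$. Consider the two regression functions $g_\pm(y)=\pm(\rho-\|y-x\|^\eta)_+$, both with $\sigma=1$ and $Y=0$ on $\mathcal O$. With the same covariates and errors, the two samples coincide with probability tending to one. However, $g_\pm(x)=\pm\rho$, and $\rho>(1-\delta)(r_n^*)^\eta$ for large $n$. The two error probabilities therefore add up to at least $1-o(1)$, uniformly in $x\notin\mathcal O$.

(b) Take $p=1-\delta'$. Under $M\cdot(\mu\otimes\mu)$, $\log M$ has mean $p\ell$. The variances of $q_\beta$ and $\beta\|y-x\|^2$ are $2\sum_ka_k^2$ and $32\sum_ka_k^2$, both $O(\ell)$. The second marginal is $\mu$. By (A.8), (A.9), (F3) and A2, condition (A.4) holds with $c=\delta'/2$ and $\bar r_n=(1-\delta')^{-\alpha}r_n^*$. Lemma A.5 gives the result for small $\delta'$. □

**Proof of Corollary 4.4.** Suppose $\varepsilon_n=O(n^{-c})$. Use (A.5)–(A.7) with $\theta=1$ and $m=\lfloor c'\ell\rfloor$, where $c'>0$ is small. By (F3), condition (A.4) holds with $\bar r_n$ a large multiple of $\ell^{-\alpha/2}$. Lemma A.5 then applies to the local median.

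Otherwise, $\Lambda_n/\ell\to0$ along a subsequence. Put $\Lambda_n'=\max(\Lambda_n,\sqrt\ell)$ on that subsequence and $\Lambda_n'=\sqrt\ell$ elsewhere. The sequence $\Lambda_n'$ satisfies A2, and on the subsequence it allows no more contamination than $\varepsilon_n$. Its radius $r_n$ satisfies $r_n\ell^{\alpha/2}\to\infty$. By Theorem 4.2(a), whose proof does not use A4, the risk at tolerance $C\ell^{-\alpha\eta/2}$ tends to one along the subsequence, for every $C$. □
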